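\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The deterministic space complexity of skewed Gram matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutzkov showed that one pass and $O(n+b)$ words suffice for a deterministic algorithm to estimate every entry of an $n\times n$ product $C$ of nonnegative matrices within $\|C\|_{E1}/b$, where $\|C\|_{E1}=\sum_{i,j}|C_{ij}|$. We ask what this guarantee costs when nonnegativity is replaced by positive semidefiniteness, that is, when $C=AA^T$ for an $n\times m$ matrix $A$ with entries of both signs.

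For $m\ge n^2$ the answer is $\min\{n^2,b^2,b\sqrt n\}$, up to a logarithmic factor. This many words suffice for a simple one-pass algorithm, which feeds the matrices discarded by Frequent Directions to a Misra--Gries summary. A constant times this many bits are necessary with any constant number of passes. At $b=n$ the space drops from the previous $n^2$ to $n^{3/2}$, which no deterministic linear sketch can achieve.

We also determine, for long inputs, the cost of excluding the $k$ heaviest entries from the error bound, and we show that space $O(n+b)$ is out of reach for signed inputs even when they are square.
\end{abstract}

\section{Introduction}

A matrix product is often too large to store, while only its heavy entries are of interest. Pagh~\cite{pagh} approached this situation by viewing the product as a stream of outer products and sketching the stream at random. Kutzkov~\cite{kutzkov} gave a deterministic counterpart, based on the frequent items algorithm of Misra and Gries~\cite{mg}. With $O(n+b)$ words it estimates all entries of an $n\times n$ product $C$ within $\|C\|_{E1}/b$. By the analysis of Berinde et al.~\cite{berinde}, the norm may even be replaced by the residual norm $\|C\|_{E^k1}$, which omits the $k\le b$ heaviest entries.

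The deterministic algorithm needs nonnegative factors. However, the data mining application in~\cite{kutzkov} is a Gram matrix $AA^T$, and Gram matrices have a positivity of their own. Their partial sums increase in the semidefinite order, whatever the signs of $A$. Can this take the place of nonnegativity? We show that it can, at the price of a factor $\sqrt n$ in space, and that the price is unavoidable.

\paragraph{Approximate matrix multiplication.}
With randomization, signs are harmless. Pagh's sketch achieves the above guarantee with high probability in $\tilde O(n+b)$ words, where $\tilde O$ hides logarithmic factors. Cormode and Dark~\cite{cd} use random sketches to find large correlations, and Bringmann, Fischer and Nakos~\cite{bfn} improve Pagh's running time. Deterministic work following~\cite{kutzkov} has mostly concerned the time needed for exactly sparse products~\cite{kunnemann,abfk,graia}. Cormode, Dickens and Woodruff~\cite{cdw} give a deterministic streaming approximation whose error depends on the entrywise 1-norms of the factors.

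We know of two deterministic methods that reach error $\|C\|_{E1}/b$ for signed Gram matrices without storing $C$. Frequent Directions, due to Liberty~\cite{liberty} and further analyzed in~\cite{glpw}, needs $O(nb)$ words. Linear sketches for streams with deletions~\cite{gm,nnw} need $\tilde O(b^2)$ words. Neither improves on $\min\{n^2,b^2\}$, so for $b\ge n$ nothing better than storing the whole product was available.

\paragraph{Our contribution.}
Let $A$ be an $n\times m$ matrix with $m\ge n$, read column by column. For $0\le k\le b$ put
\begin{equation}\label{eq:M}
M=\min\{\,n^2,\ b^2,\ b\sqrt n+kn\,\}.
\end{equation}
\begin{itemize}
\item One pass and $\tilde O(M)$ words suffice to estimate all entries of $C=AA^T$ within $\|C\|_{E^k1}/b$ deterministically. For $k=0$, $O(M)$ words suffice. The main step is an algorithm whose entrywise error bound is smaller than that of Frequent Directions by a factor $\sqrt n/2$, with only a constant factor more memory (Theorems~\ref{thm:alg} and~\ref{thm:upper}).

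\item Every deterministic $p$-pass algorithm with this guarantee needs $\Omega(M/p)$ bits when the input is long enough. For $k=0$ it is enough that $m\ge M$, and for all $k$ it is enough that $m\ge n^3$ (Theorem~\ref{thm:lower}).

\item For square inputs and $\sqrt n\le b\le n^2$, the lower bound is $\Omega((nb)^{2/3}/p)$ bits. Thus the space bound of~\cite{kutzkov} does not extend to signed matrices, even with unlimited time. For arbitrary signed products $AB$ with a long inner dimension, the lower bound is $\Omega(\min\{n^2,b^2\}/p)$ (Theorem~\ref{thm:general}).
\end{itemize}

For example, let $b=n$ and let the inputs be long. Up to logarithmic factors, space $n$ suffices for nonnegative products, while Gram matrices have space complexity $n^{3/2}$ and arbitrary products $n^2$. For square inputs our upper and lower bounds do not meet in general; see Section~\ref{sec:last}.

\section{Preliminaries}

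\subsection{Definitions}

\paragraph{Linear algebra.}
Throughout, $m\ge n\ge2$, $b\ge1$ and $k\ge0$ are integers. We use the notation of~\cite{kutzkov} for entrywise norms. Thus $\|C\|_{E^k1}$ is the smallest value of $\|\cdot\|_{E1}$ obtainable by setting at most $k$ entries of $C$ to zero, and $\|C\|_{E\infty}=\max_{i,j}|C_{ij}|$. The Frobenius and spectral norms are $\|C\|_F$ and $\|C\|_2$. Rows and columns are written $C_{i,*}$ and $C_{*,j}$.

For positive semidefinite $C$, let $\tr_k(C)$ be the sum of all but its $k$ largest eigenvalues. By Ky Fan's principle, $\tr_k(C)$ is the minimum of $\tr((I-\Pi)C)$ over orthogonal projections $\Pi$ of rank at most $k$. The residual norm omits at most $k$ diagonal entries. Taking $\Pi$ to be the projection onto the corresponding coordinates gives
\begin{equation}\label{eq:trk}
\tr_k(C)\le\|C\|_{E^k1}.
\end{equation}

\paragraph{Data streaming.}
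An algorithm makes $p$ passes over the columns of $A$, in order. Its \emph{memory} is the state it keeps between consecutive columns and between passes, and its estimates $\widehat C_{ij}$ are determined by its final state. A \emph{$(b,k)$-estimator} is a deterministic algorithm such that, for every input $A$ and $C=AA^T$,
\[
\|C-\widehat C\|_{E\infty}\le\|C\|_{E^k1}/b .
\]
When we count bits, the entries of $A$ are integers of $O(\log m)$ bits, a word has $O(\log m)$ bits, and the memory has $S\ge1$ bits. In this setting the computation of the next state is unrestricted and may depend on the position in the stream.

When we count time, we use arithmetic on real numbers. As is customary for Frequent Directions, we charge $O(n\ell^2)$ operations for the singular value decomposition of an $n\times2\ell$ matrix.

\subsection{The column row method and Gram matrices}

If $a_1,\dots,a_m$ are the columns of $A$, then $C=\sum_t a_ta_t^T$. For nonnegative $A$ we have $\sum_t\|a_ta_t^T\|_{E1}=\|C\|_{E1}$, and this identity lets a frequent items algorithm charge its errors to the norm of the product. It fails for signed data, such as the centered observations that define a covariance matrix. If $A$ is an $n\times n$ Hadamard matrix, the left side is $n^3$ and the right side is $n^2$. The quantity that remains additive is the trace, and we will charge all errors to it.

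\section{An algorithm for Gram matrices}

\subsection{Intuition and key lemma}

A \emph{summary} of size $s$ is a matrix $\cS$ with at most $s$ nonzero entries, initially zero. To \emph{merge} a matrix $\cL$ into it, form $Y=\cS+\cL$. Let $\tau$ be the $(s+1)$th largest absolute value in $Y$, or $0$ if $Y$ has at most $s$ nonzero entries. Then set
\[
\cS_{ij}:=\operatorname{sign}(Y_{ij})\max\{|Y_{ij}|-\tau,\,0\}.
\]
This is the batched Misra--Gries update of~\cite{mergeable,kutzkov}, applied to absolute values. We bound its error in terms of Frobenius norms.

\begin{lemma}\label{lem:key}
Let $R_1,R_2,\dots$ be finitely many real matrices, and let $\rho_t\ge\|R_t\|_F$. Let $\cL_t$ consist of the entries of $R_t$ with absolute value above $\rho_t/\sqrt s$. Then $\cL_t$ has at most $s$ nonzero entries. After $\cL_1,\cL_2,\dots$ have been merged into a summary of size $s$,
\[
\Big\|\sum_tR_t-\cS\Big\|_{E\infty}\le\frac{2}{\sqrt s}\sum_t\rho_t .
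\]
\end{lemma}
\begin{proof}
The first claim follows from $\|R_t\|_F\le\rho_t$. By Cauchy--Schwarz it implies $\|\cL_t\|_{E1}\le\sqrt s\,\rho_t$.

Let $\tau_t$ be the value of $\tau$ in the $t$th merge. If $\tau_t>0$, then more than $s$ entries lose $\tau_t$ in absolute value. So the merge increases $\|\cS\|_{E1}$ by at most $\sqrt s\,\rho_t-s\tau_t$. This norm starts at zero and is never negative, hence $\sum_t\tau_t\le\sum_t\rho_t/\sqrt s$.

In step $t$, the error of an entry changes by at most $\rho_t/\sqrt s$ when $R_t$ is replaced by $\cL_t$, and by at most $\tau_t$ in the merge. Summing over $t$ gives the bound.
\end{proof}

We could apply the lemma to $R_t=a_ta_t^T$ with $\rho_t=\|a_t\|_2^2$. This gives error $2\tr(C)/\sqrt s$, so a summary of size $4b^2$ is a $(b,0)$-estimator. But matrices of rank one are the worst case for the lemma, since their Frobenius norm equals their trace. A matrix with $\ell$ equal positive eigenvalues, and no other nonzero ones, has Frobenius norm only $1/\sqrt\ell$ times its trace. We would therefore like to rewrite the stream as a sum of matrices with flat spectra.

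Frequent Directions does this as a side effect. It keeps the dominant part of the spectrum and repeatedly throws away a flat part. We pass the flat parts to the summary.

\subsection{The algorithm}

Fix an integer $1\le\ell\le n/2$. We read $A$ in blocks of $\ell$ columns, padding the last block with zeros. Figure~\ref{fig:alg} gives the algorithm. We write $\delta_t$ and $R_t$ for the values of $\delta$ and $R$ in the $t$th iteration.

\begin{figure}[t]
\textbf{function} \textsc{SummarizeGram}
\begin{algorithmic}[1]
\REQUIRE matrix $A\in\R^{n\times m}$, integer $\ell$
\STATE $Z:=0\in\R^{n\times\ell}$; let $\cS$ be an empty summary of size $s=2n\ell$
\FOR{each block $A_t$ of $\ell$ columns}
\STATE $W:=[\,Z\mid A_t\,]$
\STATE write $WW^T=\sum_{j=1}^{2\ell}\mu_ju_ju_j^T$ with orthonormal $u_j$ and $\mu_1\ge\dots\ge\mu_{2\ell}\ge0$
\STATE $\delta:=\mu_{\ell+1}$
\STATE let $Z$ have the columns $\sqrt{\mu_j-\delta}\;u_j$ for $1\le j\le\ell$
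\STATE let $U$ have the columns $\sqrt{\min\{\mu_j,\delta\}}\;u_j$ for $1\le j\le2\ell$
\STATE let $\cL$ consist of the entries of $R=UU^T$ with absolute value above $\delta/\sqrt n$
\STATE merge $\cL$ into $\cS$
\ENDFOR
\end{algorithmic}
\medskip
\textbf{function} \textsc{Estimate}
\begin{algorithmic}[1]
\REQUIRE position $(i,j)$
\STATE return $\langle Z_{i,*},Z_{j,*}\rangle+\cS_{ij}$
\end{algorithmic}
\caption{Lines 3--6 of \textsc{SummarizeGram} are a step of Frequent Directions. Lines 7--9 record the heavy entries of the matrix $R$ that this step discards. The matrix $R$ is never stored in full.}
\label{fig:alg}
\end{figure}

\paragraph{Correctness.}
The following lemma is the usual analysis of Frequent Directions~\cite{liberty,glpw}, stated for the discarded matrices.

\begin{lemma}\label{lem:fd}
At termination $C=ZZ^T+\sum_tR_t$. Moreover, $\|R_t\|_F\le\sqrt{2\ell}\,\delta_t$, and $\sum_t\delta_t\le\tr_k(C)/(\ell-k)$ for every $k<\ell$.
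\end{lemma}
\begin{proof}
In iteration $t$, the matrix $WW^T$ equals the old $ZZ^T$ plus $A_tA_t^T$. It also equals the new $ZZ^T$ plus $R_t$. This proves the first claim by induction.

The matrix $R_t$ has rank at most $2\ell$ and eigenvalues in $[0,\delta_t]$, which gives the second claim. At least $\ell$ of these eigenvalues equal $\delta_t$. Hence $\tr((I-\Pi)R_t)\ge(\ell-k)\delta_t$ for every orthogonal projection $\Pi$ of rank at most $k$. Since $\tr((I-\Pi)ZZ^T)\ge0$, we obtain $\tr((I-\Pi)C)\ge(\ell-k)\sum_t\delta_t$. Minimizing over $\Pi$ gives the third claim.
\end{proof}

\paragraph{Running time.}
For line 8 we use the staircase formed by the large entries of a sorted outer product, as in~\cite{kutzkov}. Let $\omega_0\in(2,3]$ be such that $\ell\times\ell$ matrices can be multiplied in time $O(\ell^{\omega_0})$ and space $O(\ell^2)$. The schoolbook method gives $\omega_0=3$.

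\begin{lemma}\label{lem:time}
A block is processed in time $O(n\ell^{\omega_0}+n\log n)$ and space $O(n\ell)$.
\end{lemma}
\begin{proof}
Lines 3--7 take time $O(n\ell^2)$. If $\delta=0$ then $R=0$ and we are done. Otherwise let $q_i=\|U_{i,*}\|_2^2$, so that $\sum_iq_i\le2\ell\delta$ and $R_{ij}^2\le q_iq_j$. Call $(i,j)$ a \emph{candidate} if $q_iq_j>\delta^2/n$. Every position in $\cL$ is a candidate, and there are at most $(2\ell\delta)^2n/\delta^2=4n\ell^2$ candidates.

Sort the indices by decreasing $q_i$ and cut them into $\lceil n/\ell\rceil$ consecutive groups of size $\ell$, the last possibly smaller. This divides $R$ into tiles. Call a tile \emph{active} if it contains a candidate, or equivalently if its upper left corner is one. If the tile $(x,y)$ is active and $x,y\ge2$, then the tile $(x-1,y-1)$ consists of $\ell^2$ candidates. So there are at most $4n+2\lceil n/\ell\rceil=O(n)$ active tiles. They form a prefix of each row of tiles and can be listed in time $O(n)$.

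We compute the active tiles one at a time, each in time $O(\ell^{\omega_0})$, and keep the entries above the threshold. There are at most $2n\ell=s$ such entries, since $\|R\|_F^2\le2\ell\delta^2$. The merge takes time $O(s)$, using radix sort on the positions and linear time selection~\cite{select}.
\end{proof}

\subsection{Analysis of the approximation guarantee}

\begin{theorem}\label{thm:alg}
Let $A\in\R^{n\times m}$, $C=AA^T$ and $1\le\ell\le n/2$. \textsc{SummarizeGram} is deterministic, makes one pass, and uses space $O(n\ell)$ and time $O(mn(\ell^{\omega_0-1}+\log n))$. For every $k<\ell$ its estimates satisfy
\[
\|C-\widehat C\|_{E\infty}\ \le\ \frac{2}{\sqrt n}\cdot\frac{\tr_k(C)}{\ell-k}\ \le\ \frac{2}{\sqrt n}\cdot\frac{\|C\|_{E^k1}}{\ell-k}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fd}, $C-\widehat C=\sum_tR_t-\cS$, and we may take $\rho_t=\sqrt{2\ell}\,\delta_t$ in Lemma~\ref{lem:key}. Then $\rho_t/\sqrt s=\delta_t/\sqrt n$ is the threshold of line 8, so the error is at most $2\sum_t\delta_t/\sqrt n$. Now use Lemma~\ref{lem:fd} and~\eqref{eq:trk}. The time and space bounds follow from Lemma~\ref{lem:time}.
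\end{proof}

\paragraph{Finite precision.}
To compare the algorithm with a lower bound in bits, we check that its state can be rounded.

\begin{lemma}\label{lem:bits}
For integer inputs of $O(\log m)$ bits per entry, the memory of \textsc{SummarizeGram} can be limited to $O(n\ell\log m)$ bits, at the cost of a factor $4$ in the error bound.
\end{lemma}
\begin{proof}
After each block, round all entries of $Z$ and $\cS$ toward zero to multiples of $\eta>0$. Rounding does not increase $\|Z\|_F$, so $\|Z\|_F\le\|A\|_F$ throughout. If $Z$ is rounded to $\tilde Z$, then $\|Z-\tilde Z\|_F\le\eta n$. Hence
\[
ZZ^T-\tilde Z\tilde Z^T=(Z-\tilde Z)Z^T+\tilde Z(Z-\tilde Z)^T
\]
has nuclear norm at most $2\eta n\|A\|_F$.

The identity of Lemma~\ref{lem:fd} therefore acquires an extra term of nuclear norm at most $\xi=2\eta mn\|A\|_F$, and its proof gives $\sum_t\delta_t\le(\tr_k(C)+\xi)/(\ell-k)$. In Lemma~\ref{lem:key}, rounding does not increase $\|\cS\|_{E1}$ and adds at most $\eta$ to the error per step. So if $\varepsilon$ is the bound of Theorem~\ref{thm:alg}, the error is now at most $\varepsilon+3\xi+m\eta$.

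Choose $\eta=m^{-O(1)}$ such that $3\xi+m\eta<1/4$ for all inputs. All stored numbers are polynomially bounded, so each takes $O(\log m)$ bits. Finally, round each estimate to the nearest integer. Since $C$ is an integer matrix, the result is exact if $\varepsilon\le1/4$. Otherwise the error before this step is at most $2\varepsilon$, and the step at most doubles it.
\end{proof}

\begin{theorem}\label{thm:upper}
For $0\le k\le b$ and $M$ as in~\eqref{eq:M}, there is a one-pass $(b,k)$-estimator with a memory of $O(M\log^2n)$ words. If $k=0$ or $M<b^2$, then $O(M)$ words suffice.
\end{theorem}
\begin{proof}
If $M=n^2$ we store $C$. If $M<\min\{n^2,b^2\}$, then $M=b\sqrt n+kn$ and $b>\sqrt n$. Thus $\ell=k+\lceil8b/\sqrt n\rceil$ satisfies $n\ell=O(M)$. We apply Lemma~\ref{lem:bits} if $\ell\le n/2$, and store $C$ otherwise. If $M=b^2$ and $k=0$, we use the summary of size $4b^2$ described after Lemma~\ref{lem:key}, whose entries stay integral.

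In the remaining case $M=b^2$ we use a known linear sketch~\cite{gm,nnw}, which we recall for completeness. Let $\kappa=\lceil2\log_2n\rceil$ and let $q$ be a prime with $4\kappa b<q\le8\kappa b$. Assign distinct polynomials of degree at most $\kappa$ over $\mathbb F_q$ to the $n^2$ positions. For each $(x,y)\in\mathbb F_q^2$, maintain the sum of the entries whose polynomial takes the value $y$ at $x$.

A given position belongs to $q$ sums and shares at most $\kappa$ of them with any other position. At most $\kappa k<q/4$ of its sums contain another one of the $k$ heaviest entries. In at most $\kappa b<q/4$ of its sums, the remaining other entries have total absolute value above $\|C\|_{E^k1}/b$. The median of the $q$ sums is therefore a valid estimate.
\end{proof}

\paragraph{Arbitrary products.}
For a general product the algorithm gives a bound in terms of the factors.

\begin{corollary}\label{cor:ab}
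Let the columns of $A\in\R^{n\times m}$ arrive together with the rows of $B\in\R^{m\times n}$, and let $\ell\le n$. In one pass and space $O(n\ell)$, a deterministic algorithm estimates every entry of $AB$ within $3\|A\|_F\|B\|_F/(\ell\sqrt n)$.
\end{corollary}
\begin{proof}
Replace pairs with a zero outer product by zeros. Rescale every other pair $A_{*,t},B_{t,*}$ so that the two vectors have equal length and the same outer product. Stack each pair into a column of dimension $2n$. The resulting Gram matrix contains $AB$ as a block, and its trace is $2\sum_t\|A_{*,t}\|_2\|B_{t,*}\|_2\le2\|A\|_F\|B\|_F$. Apply Theorem~\ref{thm:alg} with $k=0$.
\end{proof}

\paragraph{Zipfian distributions.}
Suppose that, for a constant $z>1$, the $i$th largest absolute value in $C$ is $O(\|C\|_{E1}/i^z)$. Then $\|C\|_{E^k1}=O(k^{1-z}\|C\|_{E1})$ for $k\ge1$. With $k=\lfloor\ell/2\rfloor$, Theorem~\ref{thm:alg} gives error $O(\|C\|_{E1}/(\ell^z\sqrt n))$. The same conclusion holds if the eigenvalues decay at this rate instead of the entries.

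\subsection{Comparison to previous work}

Frequent Directions alone guarantees error $\tr_k(C)/(\ell-k)$ in the spectral norm. Its entrywise error can be of the same order. If the nonzero columns of $A$ are $2\ell$ distinct standard basis vectors in two blocks, it discards everything and errs by $1=\|C\|_{E1}/(2\ell)$. Likewise, Co-occurring Directions~\cite{cod} approximates $AB$ within $O(\|A\|_F\|B\|_F/\ell)$ in the spectral norm. For individual entries, Theorem~\ref{thm:alg} and Corollary~\ref{cor:ab} improve these bounds by a factor $\Omega(\sqrt n)$ in the same asymptotic space.

No deterministic linear sketch of $C$ can match Theorem~\ref{thm:alg}. To see this, let $1\le r\le n/2$ with $r<b/11$, and consider a sketch with at most $r^2/2$ real measurements. Restrict it to symmetric matrices supported on an off-diagonal $r\times r$ block $V$ and its transpose. The orthogonal projection $\Pi$ onto the kernel in $\R^{r\times r}$ has trace at least $r^2/2$, so $\Pi_{ee}\ge1/2$ for some position $e$. Then $V=\Pi_{*,e}/\Pi_{ee}$ has $V_e=1$ and $\|V\|_F\le\sqrt2$. The positive semidefinite matrices
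\[
2I_{2r}\qquad\text{and}\qquad\begin{pmatrix}2I_r&V\\V^T&2I_r\end{pmatrix}
\]
have the same sketch and differ by $1$ at $e$. Their permitted errors sum to at most $11r/b<1$. Hence $\Omega(\min\{n^2,b^2\})$ measurements are necessary.

Our improvement is in space. The algorithm of~\cite{kutzkov} for nonnegative inputs and the randomized algorithm of~\cite{pagh} remain faster.

\section{A lower bound for signed matrices}

\subsection{Intuition and key lemma}

We use inputs in which sign matrices $X_1,\dots,X_T$ are first added to a block of the product and then subtracted from it. An algorithm with little memory passes through the same states on two very different sequences $X$ and $X'$. It then also passes through these states on every mixture of the two inputs. For each $t$ we may add $X_t$ and subtract $X'_t$, or the other way round. We make these choices so that the contributions line up at one position and largely cancel at the others. The result is a heavy entry that the algorithm cannot see.

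We begin with a standard estimate.

\begin{lemma}\label{lem:norm}
A uniformly random $Y\in\{\pm1\}^{u\times v}$ satisfies $\|Y\|_2^2\le25(u+v)$ with probability greater than $3/4$.
\end{lemma}
\begin{proof}
The unit spheres of $\R^u$ and $\R^v$ have $1/4$-nets of sizes at most $9^u$ and $9^v$, and $\|Y\|_2$ is at most twice the maximum of $x^TYy$ over the nets~\cite[Chapter 4]{vershynin}. By Hoeffding's inequality, $x^TYy>\frac52\sqrt{u+v}$ has probability at most $e^{-25(u+v)/8}$. The failure probability is thus at most $(9e^{-25/8})^{u+v}<1/4$.
\end{proof}

Fix positive integers $r,d,T$, and put $N=rd$ and $\lambda=25(Tr+d)$. For a sequence $X=(X_1,\dots,X_T)$ of matrices in $\{\pm1\}^{r\times d}$, let $\row(X)$ be the $T\times N$ matrix whose $t$th row lists the entries of $X_t$. We call $X$ \emph{regular} if
\[
\|\row(X)\|_2^2\le25(T+N)\qquad\text{and}\qquad\sum_tX_t^TX_t\preceq\lambda I_d .
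\]
Apply Lemma~\ref{lem:norm} to $\row(X)$ and to the $Tr\times d$ matrix obtained by stacking the $X_t$. It shows that at least half of the $2^{TN}$ sequences are regular.

\begin{lemma}\label{lem:spike}
Color the regular sequences with at most $2^{TN/6-1}$ colors. Then there are regular sequences $X,X'$ of the same color, signs $\sigma_1,\dots,\sigma_T\in\{\pm1\}$ and a position $e$ such that $V=\frac12\sum_t\sigma_t(X_t-X'_t)$ satisfies
\[
V_e\ge T/8\qquad\text{and}\qquad\|V\|_{E1}\le28\sqrt{N+N^2/T}\;V_e .
\]
\end{lemma}
\begin{proof}
Some color class has at least $2^{5TN/6}$ members. By Hoeffding's inequality, a Hamming ball of radius $TN/4$ has at most $2^{TN}e^{-TN/8}<2^{5TN/6}$ members. So the class contains sequences $X,X'$ that differ in more than $TN/4$ places.

Let $D=\frac12(\row(X)-\row(X'))$. Its entries lie in $\{0,\pm1\}$, and we have $F:=\|D\|_F^2\ge TN/4$ and $\|D\|_2\le5\sqrt{T+N}$. The $N\times N$ matrix $G=D^TD$ has trace $F$, and
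\[
\|G\|_{E1}\le N\|G\|_F\le N\|D\|_2\|D\|_F\le5N\sqrt{(T+N)F}.
\]
The diagonal entries of $G$ below $T/8$ sum to at most $TN/8\le F/2$, so the others sum to at least $F/2$. By averaging over the latter, there is a position $e$ with $G_{ee}\ge T/8$ and
\[
\frac{\|G_{e,*}\|_1}{G_{ee}}\le\frac{2\|G\|_{E1}}{F}\le10N\sqrt{\frac{T+N}{F}}\le20\sqrt{N+N^2/T}.
\]

Set $\sigma_t=D_{te}$ whenever $D_{te}\ne0$. These indices contribute $\sum_tD_{te}D_{t,*}=G_{e,*}$ to $V$. The other indices contribute nothing at $e$. If their signs are chosen independently at random, their contribution at each position has expected absolute value at most $\sqrt T$. We can therefore fix these signs so that their contribution has 1-norm at most $N\sqrt T\le8(N/\sqrt T)G_{ee}$. Then $V_e=G_{ee}$, and adding the two bounds proves the lemma.
\end{proof}

\subsection{The hard instances}

In a Gram matrix we cannot change an off-diagonal block without also changing the two diagonal blocks, and their norm counts toward the permitted error. The dense part of the diagonal blocks has to be cancelled by additional columns. Doing this separately for each $X_t$ would add too much to the trace. We do it once for the whole sequence. This survives the mixing, because each of our mixtures contains every $X_t$ and every $X'_t$ exactly once.

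\begin{lemma}\label{lem:gram}
Suppose that $r,d,T$ and $N=rd$ satisfy
\begin{enumerate}
\item[(a)] $r+d\le n$, \ $2Tr+2d\le m$ \ and \ $d\le Tr$;
\item[(b)] $N+N^2/T\le10^{-6}b^2$;
\item[(c)] $r\le k$ \ or \ $rN\le10^{-6}b^2$.
\end{enumerate}
Then every $p$-pass $(b,k)$-estimator with $S$ bits of memory has $pS>N/30$.
\end{lemma}
\begin{proof}
Let $\alpha=\lceil6400N/b\rceil$. For a regular sequence $X$, take the positive semidefinite square root of $\lambda I_d-\sum_tX_t^TX_t$ and round its entries to multiples of $1/d$. Call the result $Q(X)$, and let
\[
K(X)=\sum_tX_t^TX_t+Q(X)Q(X)^T .
\]
The square root has spectral norm at most $\sqrt\lambda$, and the rounding error has Frobenius norm at most $1$. Thus $\|K(X)-\lambda I_d\|_F\le2\sqrt\lambda+1\le\lambda$. Since $d\le Tr$, this gives
\begin{equation}\label{eq:K}
\|K(X)\|_{E1}\le2\lambda d\le100\,TN .
\end{equation}

Let $A(X)$ consist of the following $2T+2$ \emph{segments} of columns:
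\[
\begin{pmatrix}\alpha I_r\\X_1^T\end{pmatrix},\dots,
\begin{pmatrix}\alpha I_r\\X_T^T\end{pmatrix},\quad
\begin{pmatrix}-\alpha I_r\\X_1^T\end{pmatrix},\dots,
\begin{pmatrix}-\alpha I_r\\X_T^T\end{pmatrix},\quad
\begin{pmatrix}0\\Q(X)\end{pmatrix},
\begin{pmatrix}0\\Q(X)\end{pmatrix}.
\]
By (a) we can pad this matrix with zeros to size $n\times m$, attaching the zero columns to the last segment. After multiplication by $d$ its entries are integers of $O(\log m)$ bits. The error guarantee is homogeneous, so we suppress this factor, as well as the padding.

Suppose that $pS\le N/30$. Color $X$ by the list of states that the algorithm reaches on $A(X)$ at the end of each segment in each pass. The number of colors is at most $2^{(2T+2)pS}\le2^{5TpS-1}\le2^{TN/6-1}$. Take $X,X',\sigma,V,e$ from Lemma~\ref{lem:spike}, and put $h=V_e$.

We form a mixed input $A'$. If $\sigma_t=1$, segment $t$ comes from $A(X)$ and segment $T+t$ from $A(X')$. If $\sigma_t=-1$, the roles are reversed. Of the last two segments, one comes from $A(X)$ and one from $A(X')$. By induction over passes and segments, the algorithm reaches the same list of states on $A'$ as on $A(X)$ and $A(X')$. In particular it returns the same estimates for
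\[
C=A(X)A(X)^T=\begin{pmatrix}2T\alpha^2I_r&0\\0&2K(X)\end{pmatrix}
\quad\text{and}\quad
C'=A'A'^T=\begin{pmatrix}2T\alpha^2I_r&2\alpha V\\2\alpha V^T&K(X)+K(X')\end{pmatrix}.
\]

These matrices differ by $2\alpha h$ at position $e$ of the upper right block. If $r\le k$, we may omit the $r$ nonzero entries of the upper left block when bounding the residual norms. Let $\chi=0$ in this case and $\chi=1$ otherwise. Correctness on both inputs and~\eqref{eq:K} imply
\begin{equation}\label{eq:three}
2\alpha bh\ \le\ \|C\|_{E^k1}+\|C'\|_{E^k1}\ \le\ 4\chi Tr\alpha^2+400\,TN+4\alpha\|V\|_{E1}.
\end{equation}
We show that each term on the right is at most $\alpha bh/2$, which is a contradiction. Recall that $T\le8h$.

If $\chi=1$, then (c) gives $r^2\le rN\le10^{-6}b^2$. Hence $64r\alpha\le409600\,rN/b+64r\le b$, and the first term is at most $32r\alpha^2h\le\alpha bh/2$. The second term is at most $3200Nh\le\alpha bh/2$ by the choice of $\alpha$. By (b) and Lemma~\ref{lem:spike}, the third term is at most $0.112\,\alpha bh$.
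\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge n$ and $0\le k\le b$, and let $M$ be as in~\eqref{eq:M}. Every $p$-pass $(b,k)$-estimator with $S$ bits of memory satisfies
\[
pS=\Omega\big(\min\{M,\ (b^2nm)^{1/3}\}\big).
\]
If it meets the stronger error bound $\tr_k(C)/b$, then $pS=\Omega(M)$ for every $m\ge n$.
\end{theorem}
\begin{proof}
Let $M'=\min\{M,(b^2nm)^{1/3}\}$ and $\gamma=10^{-7}$. Since $pS\ge1$, we may assume $\gamma M'\ge1$, and then $n\ge8$. Choose
\[
d=\min\{\lfloor n/8\rfloor,\lfloor\gamma M'\rfloor\},\qquad r=\lfloor\gamma M'/d\rfloor,\qquad T=\lfloor m/(4r)\rfloor .
\]
Then $\gamma M'/2\le N\le\gamma M'$. If $r\ge2$, then $d=\lfloor n/8\rfloor\ge n/16$, and so $r\le16N/n\le16\gamma n$. In all cases $r\le n/8$, and hence $T\ge m/(8r)$. We check the hypotheses of Lemma~\ref{lem:gram}.

For (a), we have $r+d\le n/4$, $2Tr+2d\le m/2+n/4$ and $Tr\ge m/8\ge d$.

For (b), note that $N\le\gamma b^2$ and $N^2/T\le8rN^2/m$. If $r=1$, then $N=d\le m/8$, and the last expression is at most $N$. If $r\ge2$, it is at most $128N^3/(nm)\le128\gamma^3b^2$. Either way $N+N^2/T\le2\gamma b^2$.

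Condition (c) is immediate for $r=1$. For $r\ge2$ we have $r\le16\gamma(b/\sqrt n+k)$. If $k\ge b/\sqrt n$, this gives $r\le k$. Otherwise it gives $rN\le r^2n\le(32\gamma)^2b^2$.

Lemma~\ref{lem:gram} now yields $pS>\gamma M'/60$.

For the second statement, use $\tr_k$ in place of the residual norms in~\eqref{eq:three}. By Ky Fan's principle, $\tr_k(C)+\tr_k(C')\le4\chi Tr\alpha^2+400\,TN$. The third term is absent, so (b) is not needed. The bound $M'\le(b^2nm)^{1/3}$ was used only for (b), and we may take $M'=M$.
\end{proof}

For $k=0$ we have $M^2\le b^2n$, so $(b^2nm)^{1/3}\ge M$ as soon as $m\ge M$. For every $k$ we have $M^3\le b^2n^4$, so $m\ge n^3$ suffices. Together with Theorem~\ref{thm:upper}, this answers our question.

\begin{corollary}
Let $M=\min\{n^2,b^2,b\sqrt n\}$ and $m\ge\max\{n,M\}$. To estimate all entries of $AA^T$ within $\|AA^T\|_{E1}/b$ deterministically, $O(M\log m)$ bits suffice in one pass, and $\Omega(M/p)$ bits are necessary in $p$ passes.

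For $k\le b$, $m\ge n^3$ and any constant number of passes, the memory required of a $(b,k)$-estimator is $\min\{n^2,b^2,b\sqrt n+kn\}$, up to a factor polylogarithmic in $m$.
\end{corollary}

\subsection{Arbitrary real-valued matrices}

Without the requirement $B=A^T$ there are no diagonal blocks to pay for, and the term $b\sqrt n$ disappears.

\begin{theorem}\label{thm:general}
Let $m\ge n$. Suppose that a deterministic $p$-pass algorithm with $S$ bits of memory reads the columns of $A\in\{0,\pm1\}^{n\times m}$ together with the rows of $B\in\{0,\pm1\}^{m\times n}$, and estimates every entry of $AB$ within $\|AB\|_{E1}/b$. Then
\[
pS=\Omega\big(\min\{n^2,\ b^2,\ (b^2nm)^{1/3}\}\big).
\]
\end{theorem}
\begin{proof}
Let $M'$ be this minimum, and choose $r,d,T$ as in the proof of Theorem~\ref{thm:lower}. The verification of (a) and (b) is unchanged. For a regular $X$, use $2T$ segments, padded with zeros. Segment $t$ consists of the columns of $I_r$ and the rows of $X_t$, and segment $T+t$ consists of the columns of $-I_r$ and the rows of $X_t$. The product is zero, so all estimates must be zero.

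If $pS\le N/30$, the coloring and mixing in the proof of Lemma~\ref{lem:gram} give an input with the same estimates and with product $2V$. Correctness requires $V_e\le\|V\|_{E1}/b$. By (b) and Lemma~\ref{lem:spike} the right side is at most $0.028\,V_e$, a contradiction.
\end{proof}

\subsection{Comparison to previous work}\label{sec:last}

The closest earlier lower bound is due to Ganguly~\cite{ganguly}. He proved that estimating all coordinates of a vector $f$ within $\|f\|_1/b$, deterministically and in one pass, takes $\Omega(b^2\log\|f\|_1)$ bits for streams with deletions over a large enough domain. His argument uses streams of unrestricted length, an assumption that can matter greatly~\cite{kp}. Theorem~\ref{thm:general} lacks the logarithmic factor, but it holds for a prescribed inner dimension and for several passes. For Gram matrices, Theorem~\ref{thm:upper} shows that a lower bound of order $\min\{n^2,b^2\}$ is false. Campagna, Kutzkov and Pagh~\cite{ckp} prove a space lower bound for reporting the heaviest entry of a product, and Dagan and Shamir~\cite{ds} prove one for detecting correlations from random samples. These concern different tasks.

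Cutting and pasting inputs with equal transcripts is a standard method for deterministic streaming lower bounds~\cite{ams,ck}. The comparison of trace and Frobenius norm in Lemma~\ref{lem:spike} is familiar from rank bounds for perturbed identity matrices~\cite{alon}. What we add is the choice of mixture that creates a heavy entry, together with an embedding into Gram matrices that is compatible with it.

One case remains open. The second part of Theorem~\ref{thm:lower} shows that error $O(\tr(C)/(\ell\sqrt n))$ requires $\Omega(n\ell)$ bits in one pass already for square inputs, matching Theorem~\ref{thm:alg}. For the weaker guarantee $\|C\|_{E1}/b$, our bounds do not match when $n\le m\ll\min\{n^2,b\sqrt n\}$ and $m\ll n^5/b^2$. In particular, for $m=b=n$ we know only that the space lies between $\Omega(n^{4/3})$ bits and $O(n^{3/2})$ words.

\end{document}
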